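\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Act}{\mathsf{Act}}
\newcommand{\schd}{\mathsf{schd}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\enq}[1]{{!}#1}
\newcommand{\deq}[1]{{?}#1}

\begin{document}
\title{First Come, First Served: A Short Undecidability Proof for
Timed Games Under Delayed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{First Come, First Served}
\institute{}
\maketitle

\begin{abstract}
In a timed game under delayed control, the controller schedules actions
that are executed later. Larsen and Zimmermann proved that reachability in
these games is undecidable when arbitrarily many actions may be pending.

We give a short proof that needs no clocks and no uncontrollable actions.
One lemma removes time from the problem, and one untimed gadget then
suffices to simulate a two-counter machine. For a bound on the number of
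pending actions given in unary, we also decide reachability directly on
regions, in exponential instead of doubly-exponential time.
\end{abstract}

%-----------------------------------------------------------------------
\section{Introduction}

A command sent to a physical system takes time to have an effect.
Chen et al.~\cite{CFLMZ} studied controller synthesis under delay in
discrete time, and Larsen and Zimmermann~\cite{LZ} introduced a real-time
model, timed games under delayed control. There, the controller picks an
action together with a delay, and the action waits in a \emph{schedule}
until it is due. Their main theorem~\cite[Theorem~1]{LZ} says that one
cannot decide whether the controller can enforce a visit to a target
location. Our proof of this theorem draws on three lines of work.

\begin{description}
\item[{\sl Queues:}] A finite control with one queue is computationally
universal, since it can edit the queue while copying it from front to back.
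This idea goes back to Post~\cite{Post} and to Shepherdson and
Sturgis~\cite{SS}; see also Brand and Zafiropulo~\cite{BZ}.

\item[{\sl Storage in Dense Time:}] One unit of time has room for
arbitrarily many events. Alur and Dill~\cite{AD} used this to show that
universality of timed automata is undecidable, and Abdulla et
al.~\cite{ADOW} used it to encode channel machines.

\item[{\sl Counters in a Schedule:}] Larsen and Zimmermann point out the
analogy between schedules and queues. They store counters as numbers of
pending actions, followed by a marker. As actions with the same deadline
may be ordered arbitrarily, they use a clock to force distinct deadlines.
They then track the timing and the shape of the schedule through gadgets
for rescheduling, initialization, increment, decrement, and jump.
\end{description}

Our observation is that distinct deadlines do not have to be enforced.
A winning strategy must win however ties are broken, and in particular
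when they are broken by order of arrival. With a single delay, the schedule
is then exactly a queue. Conversely, the controller can follow any run of
the queue without creating a tie, by always scheduling halfway to the next
deadline. Neither argument depends on what the queue is used for.

This yields our main contribution, a proof of the undecidability theorem
that treats time once, in Lemma~\ref{lem:queue}. We keep the counter
encoding of~\cite{LZ}, but write the marker only while a counter is being
tested. An increment is then a single edge, and no initialization is
required. The only result the proof cites is the undecidability of
termination for two-counter machines. As in~\cite{LZ}, the games have three
control actions, one delay, and no uncontrollable actions. In addition,
they have no clocks. The same games show undecidability for safety combined
with time-divergence.

Finally, we revisit schedules whose length is bounded by a number given in
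unary. Larsen and Zimmermann decide reachability in doubly-exponential
time by a translation to classical timed games~\cite[Theorem~2]{LZ}.
We skip the translation and obtain exponential time. Throughout, a strategy
that lets the play end before the target is reached counts as losing
(see Remark~\ref{rem:maximal}).

%-----------------------------------------------------------------------
\section{Preliminaries}

Fix a finite, possibly empty, set~$X$ of clocks. A valuation is a map
$v\colon X\to\mathbb{R}_{\ge0}$. A constraint is a possibly empty
conjunction of comparisons $x\sim c$ with $x\in X$, $c\in\mathbb{Z}$, and
${\sim}\in\{<,\le,=,\ge,>\}$.

A timed automaton~\cite{AD} has a finite set~$L$ of locations, among them
an initial location~$\ell_0$, and finitely many edges between locations.
Each location carries a constraint, its invariant, and we assume that the
zero valuation satisfies the invariant of~$\ell_0$. Each edge carries an
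action, a constraint called its guard, and a set of clocks that it resets
to zero. An edge is \emph{enabled} at $(\ell,v)$ if it leaves~$\ell$, its
guard holds in~$v$, and the invariant of its target holds after the reset.

%-----------------------------------------------------------------------
\section{Timed Games under Delayed Control}

We recall the model of~\cite{LZ}. A timed game under delayed control is
given by a timed automaton, a finite set $T\subseteq\mathbb{N}$ of delays,
and a set $F\subseteq L$. Its actions are partitioned into control
actions~$\Act_c$, uncontrollable actions~$\Act_u$, and scheduling actions
$\schd(a,t)$ with $a\in\Act_c$ and $t\in T$. The automaton must be
deadlock-free, meaning that every control action labels an enabled edge at
every pair~$(\ell,v)$.

A state $(\ell,v,\sigma)$ consists of a location, a valuation satisfying
its invariant, and a schedule $\sigma=(a_0,t_0)\cdots(a_{k-1},t_{k-1})$ of
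control actions with real timestamps $0\le t_0\le\dots\le t_{k-1}$.
The initial state has location~$\ell_0$, the zero valuation, and the empty
schedule. There are four kinds of transitions. The last three are called
discrete, and each of them takes an enabled edge and applies its reset.
\begin{itemize}
\item \emph{Time:} All clocks increase and all timestamps decrease by some
$\delta\ge0$. The invariant must hold throughout, and no timestamp may
become negative.
\item \emph{Uncontrollable:} The edge has a label in $\Act_u$, and $\sigma$
is unchanged.
\item \emph{Execution:} The schedule starts with $(a,0)$, the edge has
label~$a$, and this first entry is removed.
\item \emph{Scheduling:} The edge has label $\schd(a,t)$, and $(a,t)$ is
inserted into~$\sigma$ at any position that keeps the timestamps sorted.
The controller does not choose the position.
\end{itemize}
Executions and uncontrollable transitions are \emph{environment
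transitions}. A \emph{move} is a time transition followed by a discrete
one, and a \emph{run} is a finite or infinite sequence of consecutive moves
from the initial state.

A strategy is a partial function~$f$ that takes a finite run~$\rho$ and the
time~$\delta$ elapsed since its end. It returns either $\lambda$ (``wait'')
or a scheduling action that can be taken at that moment. A run is an
\emph{outcome} of~$f$ if the following holds for each of its moves, with
$\rho$ the preceding run, $\delta$ the delay, and $\alpha$ the action:
$f(\rho,\delta')=\lambda$ for all $\delta'<\delta$, and
$f(\rho,\delta)=\alpha$ if $\alpha$ is a scheduling action.

We say that \emph{a move is forced} after a finite outcome~$\rho$ if some
time~$\delta$ can pass, with $f(\rho,\delta')=\lambda$ for all
$\delta'<\delta$, such that
\begin{itemize}
\item $f(\rho,\delta)$ is a scheduling action, or
\item no more time can pass and an environment transition is available.
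\end{itemize}
An outcome is \emph{maximal} if it is infinite or no move is forced after
it. So, every outcome is a prefix of a maximal one. A strategy satisfies
\emph{reachability} if all its maximal outcomes visit~$F$, \emph{safety} if
all its outcomes stay in~$F$, and \emph{time-divergence} if all its maximal
outcomes are infinite and have infinite duration.

\begin{remark}\label{rem:maximal}
In~\cite{LZ}, a finite run is called maximal if its last state has no
successor. As a delay of zero is always possible, a literal reading would
let a controller that does nothing win every game without uncontrollable
actions vacuously. The definition above spells out what the reduction
in~\cite{LZ} also requires: pending actions do get executed, and stopping
short of the target loses.
\end{remark}

%-----------------------------------------------------------------------
\section{Undecidability for Unbounded Schedules}

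We first eliminate time and then simulate two-counter machines.

A \emph{queue game} is a timed game under delayed control with no clocks,
no uncontrollable actions, and $T=\{1\}$, in which the edges leaving a
location have distinct labels. We write $\enq{a}$ for the label
$\schd(a,1)$ and $\deq{a}$ for the label~$a$. A \emph{queue run} is a
finite or infinite path from~$\ell_0$ that can be carried out on an
initially empty queue, where $\enq{a}$ appends~$a$, and $\deq{a}$ requires
$a$ to be at the front and removes it. The \emph{path} of an outcome is the
sequence of edges it takes.

\begin{lemma}\label{lem:queue}
The following hold in every queue game.
\begin{enumerate}
\item Every strategy has a maximal outcome whose path is a queue run.
\item For every queue run~$r$, there is a strategy such that the path of
each of its maximal outcomes starts with~$r$.
\end{enumerate}
\end{lemma}

\begin{proof}
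1. No timestamp exceeds~$1$, so a new entry $(a,1)$ may always be inserted
at the end of the schedule. Start with the empty run and append forced
moves for as long as there are any, always inserting at the end. This gives
a maximal outcome along which the schedule behaves as a queue.

2. We define the strategy along~$r$, and let it wait everywhere else.
We maintain that, after each move, the schedule spells the current queue
content of~$r$ and satisfies
\begin{equation}\label{eq:distinct}
0<t_0<t_1<\dots<t_{k-1}\le1,
\end{equation}
i.e., it is well-timed in the sense of~\cite{LZ}. This is true initially.

If the next label of~$r$ is $\deq{a}$, then $a_0=a$, and the strategy
waits. So, $a$ is executed after time~$t_0$, and the remaining timestamps
are still positive.

If the next label is $\enq{a}$, the strategy plays it after time $t_0/2$,
or at once if the schedule is empty. Nothing becomes due in the meantime.
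All old timestamps then lie strictly between $0$ and~$1$, so $(a,1)$ can
only be inserted at the end.

In both cases, the move is forced, is the only one the strategy allows,
takes the next edge of~$r$, and preserves~\eqref{eq:distinct}. \qed
\end{proof}

A two-counter machine~$\mach$ has counters $\mathtt{X}_0,\mathtt{X}_1$ and
lines $0,\dots,h$. It starts in line~$0$ with both counters at zero and
terminates if it reaches line~$h$. Each line $\ell<h$ holds one of two
instructions:
\begin{itemize}
\item $\mathtt{INC}(i)$ increments $\mathtt{X}_i$ and continues in
line~$\ell+1$.
\item $\mathtt{TEST}(i,\ell',\ell'')$ continues in line~$\ell'$ if
$\mathtt{X}_i=0$. Otherwise, it decrements $\mathtt{X}_i$ and continues in
line~$\ell''$.
\end{itemize}
An unconditional jump is an increment followed by a test with
$\ell'=\ell''$.

\begin{proposition}[\cite{Minsky}]\label{prop:minsky}
Termination of two-counter machines is undecidable.
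\end{proposition}

\begin{theorem}\label{thm:main}
It is undecidable whether a given timed game under delayed control admits a
strategy satisfying reachability. This holds already for games with no
clocks, no uncontrollable actions, three control actions, and $T=\{1\}$.
\end{theorem}

\begin{proof}
Given~$\mach$, we build a queue game with control actions $b_0$, $b_1$,
and~$\#$. Every line of~$\mach$ is a location, line~$0$ is initial, and
$F=\{h\}$. A \emph{copy loop} for~$b$ at a location~$p$ is a cycle
$p\xrightarrow{\deq{b}}\cdot\xrightarrow{\enq{b}}p$ through a fresh
location.
\begin{itemize}
\item If line~$\ell$ holds $\mathtt{INC}(i)$, we add the edge
$\ell\xrightarrow{\enq{b_i}}\ell+1$.
\item If line~$\ell$ holds $\mathtt{TEST}(i,\ell',\ell'')$, we add fresh
locations $p,q$, the edges
\[
\ell\xrightarrow{\enq{\#}}p\xrightarrow{\deq{\#}}\ell'
\qquad\text{and}\qquad
p\xrightarrow{\deq{b_i}}q\xrightarrow{\deq{\#}}\ell'',
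\]
a copy loop for $b_{1-i}$ at~$p$, and copy loops for $b_0$ and $b_1$
at~$q$.
\end{itemize}
For deadlock freedom, we add a sink~$\bot$. Whenever a location, including
$h$ and~$\bot$, lacks an edge labeled $\deq{a}$, we add one leading
to~$\bot$.

A queue content $w\in\{b_0,b_1\}^*$ represents the counters, the value of
$\mathtt{X}_i$ being the number of occurrences of $b_i$ in~$w$. The empty
queue represents the initial values, and $\enq{b_i}$ increments
$\mathtt{X}_i$. A test first turns $w$ into~$w\#$. If $w$ contains
no~$b_i$, then it is copied at~$p$, and $\ell'$ is reached with queue~$w$.
Otherwise, $w=ub_iu'$ with no $b_i$ in~$u$. Then $u$ is copied at~$p$, the
letter~$b_i$ is removed, $u'$ is copied at~$q$, and $\ell''$ is reached
with queue~$uu'$.

Hence, there is a queue run~$r$ that simulates~$\mach$ and avoids~$\bot$.
It ends in~$h$ if $\mach$ terminates, and otherwise it is infinite and
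avoids~$h$. Moreover, every queue run follows~$r$ unless it enters~$\bot$,
where it then stays. Indeed, apart from edges into~$\bot$, a location has
either a single outgoing edge or only $?$-edges, of which the front letter
selects at most one.

If $\mach$ terminates, then Lemma~\ref{lem:queue}.2 applied to~$r$ yields a
strategy satisfying reachability. Conversely, given such a strategy,
Lemma~\ref{lem:queue}.1 yields a queue run that visits~$h$. So, $r$
visits~$h$ and $\mach$ terminates. Proposition~\ref{prop:minsky} completes
the proof. \qed
\end{proof}

Larsen and Zimmermann also state undecidability for safety. Without
uncontrollable actions, this has to be combined with some demand for
progress, since a controller that never schedules anything stays
in~$\ell_0$. Our games cover two such demands.

\begin{corollary}
It is undecidable whether a given queue game admits a strategy satisfying
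safety and time-divergence. The same holds if time-divergence is weakened
to the requirement that all maximal outcomes be infinite.
\end{corollary}

\begin{proof}
Take the game above with $F=L\setminus\{h,\bot\}$. Given a safe strategy
whose maximal outcomes are infinite, Lemma~\ref{lem:queue}.1 yields an
infinite queue run that avoids~$\bot$. So, $\mach$ does not terminate.

Conversely, if $\mach$ does not terminate, then Lemma~\ref{lem:queue}.2
yields a strategy whose maximal outcomes have path~$r$, and which is
therefore safe. Increments raise the line number, so $r$ contains
infinitely many tests. Each of them spends one unit of time between
$\enq{\#}$ and $\deq{\#}$. Thus, time diverges. \qed
\end{proof}

%-----------------------------------------------------------------------
\section{Decidability for Bounded Schedules}

This section is independent of the previous one. We are now given a
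bound~$\mathit{cap}$, and scheduling transitions exist only when the
schedule has fewer than $\mathit{cap}$ entries. A timestamp is a clock
running backwards. So, the classical fixed-point computation for timed
games~\cite{MPS} can be performed on the states as they are.

Let $M\ge1$ be an integer. Two vectors in $\mathbb{R}_{\ge0}^n$ are
\emph{region equivalent} if corresponding coordinates compare in the same
way with each of $0,\dots,M$, and the fractional parts of the coordinates
that are at most~$M$ are ordered in the same way in both.

\begin{proposition}[\cite{AD}]\label{prop:regions}
Region equivalence has at most $n!\,2^n(2M+2)^n$ classes. If all
coordinates grow at rate one, then equivalent vectors pass through the same
finite sequence of classes, and each class in this sequence is computable
from the preceding one in polynomial time.
\end{proposition}

\begin{theorem}\label{thm:bounded}
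Given a timed game under delayed control and a bound~$\mathit{cap}$ in
unary, one can decide in exponential time whether some strategy satisfies
reachability with schedules bounded by~$\mathit{cap}$. Delays and constants
may be given in binary.
\end{theorem}

\begin{proof}
Let $M$ be the maximum of $1$, the delays, and the constants in
constraints. Only timestamps up to~$M$ occur. We put two states into the
same \emph{region} if they have the same location, the same sequence of
pending actions, and region equivalent vectors
$(v,M-t_0,\dots,M-t_{k-1})$. With $n=|X|+\mathit{cap}$, the number of
regions is at most
\[
|L|\cdot(|\Act_c|+1)^{\mathit{cap}}\cdot n!\,2^n(2M+2)^n,
\]
which is exponential in the size of the input.

All coordinates grow at rate one, and every condition in the definition of
the transitions compares a coordinate with an integer that is at most~$M$.
A discrete transition only resets coordinates, deletes one, or inserts one
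with the integer value~$M-t$. These operations preserve region equivalence.
Hence, the region of a state determines whether time can pass, which
regions are traversed by waiting, and which regions each action can lead
to. All this can be read off the comparisons that define the region.

Let $W$ be the least set of regions that contains those with a location
in~$F$ and is closed under the following rule. A region~$R$ is added if all
environment transitions from~$R$ end in~$W$ and one of these conditions
holds:
\begin{enumerate}
\item[(a)] Some scheduling action can be taken in~$R$, and all its
transitions from~$R$ end in~$W$.
\item[(b)] No time can pass in~$R$, and an environment transition is
available.
\item[(c)] It is possible to leave~$R$ by waiting, and the next region is
in~$W$.
\end{enumerate}
This set is computable in exponential time. We show that some strategy
satisfies reachability if and only if the initial region is in~$W$.

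Assume that it is, and number the regions of~$W$ in the order in which they
are added. Suppose a run ends in a region $R\in W$ whose location is not
in~$F$. Following~(c) leads through decreasing numbers to a region added
by (a) or~(b). The strategy waits until some moment in that region and, in
case~(a), plays the action given there. So, a move is forced, and every
move the strategy allows ends in a region with a smaller number than~$R$.
Thus, every maximal outcome visits~$F$.

Now assume that the initial region is not in~$W$, and let $f$ be any
strategy. Consider a finite outcome that ends outside~$W$ and after which a
move is forced, say at time~$\delta$. Let $R$ be the last region
outside~$W$ that is met up to time~$\delta$. If some environment transition
from~$R$ ends outside~$W$, we take it. Otherwise, (a), (b), and~(c) all
fail for~$R$. As (c) fails, the state at time~$\delta$ lies in~$R$. As (b)
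fails, $f$ plays a scheduling action at that time. As (a) fails, some
transition for this action ends outside~$W$, and we take it. Repeating this
step from the empty run gives a maximal outcome that avoids~$F$. \qed
\end{proof}

%-----------------------------------------------------------------------
\section{Conclusion}

With a single positive delay, the schedule of a timed game under delayed
control can serve as a queue without any help from clocks: ties may always
be broken by order of arrival, and the controller can avoid them
altogether. Undecidability of reachability then follows from an untimed
simulation of two-counter machines. If the length of the schedule is
bounded by a number given in unary, treating timestamps as clocks decides
reachability in exponential time. This matches the \textsc{ExpTime} lower
bound stated in~\cite{LZ}. We have not determined the complexity for bounds
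given in binary.

\begin{thebibliography}{9}

\bibitem{ADOW}
Abdulla, P.A., Deneux, J., Ouaknine, J., Worrell, J.: Decidability and
complexity results for timed automata via channel machines.
In: ICALP 2005. Springer (2005)

\bibitem{AD}
Alur, R., Dill, D.L.: A theory of timed automata.
Theor. Comput. Sci. \textbf{126}(2), 183--235 (1994)

\bibitem{BZ}
Brand, D., Zafiropulo, P.: On communicating finite-state machines.
J. ACM \textbf{30}(2), 323--342 (1983)

\bibitem{CFLMZ}
Chen, M., Fr\"anzle, M., Li, Y., Mosaad, P.N., Zhan, N.: Indecision and
delays are the parents of failure -- taming them algorithmically by
synthesizing delay-resilient control. Acta Informatica \textbf{58}(5) (2021)

\bibitem{LZ}
Larsen, K.G., Zimmermann, M.: You may delay, but time will not: Timed games
under delayed control. arXiv:2502.18972 (2025)

\bibitem{MPS}
Maler, O., Pnueli, A., Sifakis, J.: On the synthesis of discrete
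controllers for timed systems. In: STACS 1995. Springer (1995)

\bibitem{Minsky}
Minsky, M.L.: Computation: Finite and Infinite Machines.
Prentice-Hall (1967)

\bibitem{Post}
Post, E.L.: Formal reductions of the general combinatorial decision
problem. Amer. J. Math. \textbf{65}(2), 197--215 (1943)

\bibitem{SS}
Shepherdson, J.C., Sturgis, H.E.: Computability of recursive functions.
J. ACM \textbf{10}(2), 217--255 (1963)

\end{thebibliography}
\end{document}
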